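\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Direct search for stochastic optimization in variable-metric random
subspaces: nonsmooth and constrained problems at the complexity of smooth ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
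Stochastic direct search in random subspaces has an expected complexity bound
for smooth unconstrained problems, but only asymptotic guarantees when the
objective is nonsmooth or constraints are present. This work shows that the
cost of these two features is controlled by one local quantity, the
\emph{kink dimension}~$k$. For a regular nonlinear program, $k$ is at most the
number of active pieces and constraints. We introduce VarDARS, a method that
compares three points per iteration in a random subspace whose distribution it
learns. It uses only yes/no feasibility tests and possibly biased estimates of
the objective at feasible points. Let $n$ be the dimension and $\sigma$ the
noise level. On a convex problem with quadratic growth, and with conditioning
constants omitted, VarDARS reaches accuracy~$\eta$ with
$\tO(nk^2+(n^2+nk^2)\sigma^2\eta^{-2})$ evaluations, where $k$ is measured at
the solution only. For $k\le\sqrt n$ and $\eta\le\sigma$ this matches, up to
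logarithms, the lower bound for smooth unconstrained problems, a rate known to
be unattainable for general convex functions. On weakly convex problems, with
possibly nonconvex hidden constraints for which an inward direction is known,
it finds an $\epsilon$-approximate Clarke stationary point with
$\tO(nk^2\epsilon^{-2}+(n^2+nk^2)\sigma^2\epsilon^{-6})$ evaluations. The
analysis replaces the alignment of a subspace with a gradient by two
inequalities for the Gaussian measure of a convex set.

\medskip
\noindent{\bf Mathematics Subject Classification} 90C15 $\cdot$ 90C30 $\cdot$
90C56 $\cdot$ 90C60

\section{Introduction}

Simulation-based design problems are often noisy, nonsmooth and constrained at
the same time. The objective may be the worst of several expected responses,
and the simulator may fail outside a region for which no formula is available.
This work considers such problems in the form
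\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x),\qquad \X\subseteq\R^n .
\end{equation}
The constraints are \emph{hidden}: the black box only reports whether a point
is feasible. At feasible points it returns estimates of $f$, and a root mean
square error $\varepsilon_f$ costs about $\sigma^2/\varepsilon_f^2$
evaluations. Common random numbers are not assumed, and $n$ is large.

Direct search is a standard tool for such problems~\cite{AD06,ADKL21}.
Building on Roberts and Royer~\cite{RR23}, Dzahini and Wild~\cite{DW24}
introduced StoDARS, which polls a number of directions independent of $n$ in a
Haar-distributed subspace. They asked whether subspace methods can be analyzed
without differentiability, and gave an asymptotic answer in terms of Clarke
stationarity. Their complexity bound, $O(n\epsilon^{-2})$ iterations, requires
a Lipschitz gradient and $\X=\R^n$. At the stepsize $\epsilon/\sqrt n$ on which
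that bound rests, each estimate takes order $n^2\epsilon^{-4}$ samples, which
suggests a total of order $n^3\epsilon^{-6}$. The recent sample complexity
analysis of subspace trust-region methods~\cite{SCD26} is also restricted to
smooth unconstrained problems, and it uses common random numbers. For nonsmooth
stochastic direct search, the bound of~\cite{PRS26} on the number of tested
points contains the factor $\epsilon^{1-n}$. This leaves open whether a method
that polls a few random directions can be as efficient on nonsmooth constrained
problems as on smooth ones.

Outside direct search, one has to choose between a good dependence on $n$ and a
good dependence on the accuracy. Consider first convex $f$ and a target gap
$\eta$. Smoothing methods use $O(n\eta^{-2})$ exact values~\cite{Sha17} or
$O(n^2\eta^{-4})$ noisy ones~\cite{FKM05}. Cutting-plane methods use $\tO(n^2)$
exact values~\cite{LSV18}, and Newton-type bandit methods use
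$\tO(n^3\eta^{-2})$ noisy ones~\cite{FHLM24,LG23}. The exponent~$3$ was recently
lowered~\cite{Cubic27}. It cannot be lowered to~$2$, as Rajaraman and
Han~\cite{RH26} showed, whereas $n^2\eta^{-2}$ is the optimal order for smooth
strongly convex functions~\cite{Sha13}. Dedicated bounds exist for ridge
functions~\cite{Lat21} and for sublevel sets cut out by halfspaces or
low-dimensional constraints~\cite{Cubic27}. These hypotheses prescribe the form
of the whole function or of a whole sublevel set. In the nonconvex nonsmooth
case, the bounds for smoothing methods are of order $\epsilon^{-4}$ even without
noise, both for weakly convex functions~\cite{PK23} and for Goldstein
stationarity at radius $\epsilon$~\cite{BK26,KS24}. These methods access
constraints through projections or linear minimization.

The present work shows that this choice is unnecessary when the problem is
smooth along a subspace of codimension $k\ll n$ at the points that matter. The
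subspace is unknown and may vary from point to point. The contributions are as
follows.
\begin{itemize}
\item For an arbitrary convex problem, suppose only that a sublevel set contains
a disk of codimension $k$ and radius $r$, centered within distance $\chi r$ of
the starting point. Theorem~\ref{thm:hidden} reaches that level, up to $\eta$, at
expected cost $\tO(\mathcal C(k,\chi,\eta))$, where
\begin{equation}\label{eq:cost}
\mathcal C(k,\chi,\eta):=n(k^2+\chi^2)+n(k^2+n\chi^2)\,\frac{\sigma^2}{\eta^2}.
\end{equation}
No Lipschitz constant appears, and the shape of $\X$ enters only through
logarithms.
\item Under quadratic growth, only the kink dimension at the solution matters
(Theorem~\ref{thm:growth}). Without noise the cost is linear in $n$ and
polylogarithmic in $1/\eta$. With noise and $k\le\sqrt n$, the leading term is
$\tO(n^2\sigma^2\eta^{-2})$, which is optimal up to logarithms.
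\item For weakly convex objectives and possibly nonconvex hidden constraints,
Theorem~\ref{thm:clarke} reaches approximate Clarke stationarity at cost
$\tO(nk^2\epsilon^{-2}+(n^2+nk^2)\sigma^2\epsilon^{-6})$. For fixed $k$, the first
term is the iteration bound that~\cite{DW24} obtains in the smooth unconstrained
case, and the second is smaller than the total above by a factor $n$.
\end{itemize}
To our knowledge, none of these bounds was previously available for any
derivative-free method in the range $k\ll n$, even for the maximum of a few
smooth functions.

Several ingredients come from earlier work. The splitting into smooth and
nonsmooth directions is that of $\mathcal{VU}$-theory and partial
smoothness~\cite{LOS00,Lew02}, which Davis and Jiang~\cite{DJ25} exploit with
subgradients. The update of a Gaussian sampling distribution has the form used
in evolution strategies~\cite{HO01,WSG14}. A potential combining a Mahalanobis
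distance and a log-determinant, with a slow covariance update, is due to
Lattimore and Gy\"orgy~\cite{LG23}; see also~\cite{FHLM24}. The use of a gauge for
constraints follows~\cite{FHLM24,Mha22}, and the randomized removal of bias is
that of Rhee and Glynn~\cite{RG15}. The new elements are a bounded three-point
comparison under which the covariance can only shrink in expectation, and
Lemmas~\ref{lem:drift} and~\ref{lem:progress}. These lemmas allow the
log-determinant to be restricted to $k$ unknown directions, and they guarantee
progress whatever the scale of $f$.

Section~\ref{sec:polling} defines the kink dimension and gives the properties of
Gaussian polling. Section~\ref{sec:algorithm} presents the algorithm and the
process it generates, whose potential is studied in Section~\ref{sec:potential}.
Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat the convex and nonconvex
cases. Section~\ref{sec:discussion} discusses limitations.

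\subsubsection*{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, the closed unit ball is
$\Ball$, and $\mathcal B(x,r):=x+r\Ball$. The standard Gaussian measure is
$\gamma$. For an orthogonal projector $\Pi$, set $\Pi^\perp:=I-\Pi$. A function is
$\rho$-\emph{weakly convex} if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The
notation $\tO$ hides a polynomial in the logarithms of the parameters of a
statement and of their reciprocals. Throughout, $n\ge2$ and $1\le k\le n$.

\section{Kink dimension and random subspace polling}\label{sec:polling}

This section specifies the information available to the algorithm, introduces
the property that replaces differentiability, and states two results on Gaussian
poll directions.

\subsection{Function estimates}

\begin{assumption}[Inspired by the variance condition of~\cite{DW24}]\label{ass:est}
A feasibility test is exact and costs one evaluation. For any feasible $x$ and
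any \emph{accuracy} $\varepsilon_f>0$, an estimate $\hat f$ with
$\E[(\hat f-f(x))^2\mid\text{past}]\le\varepsilon_f^2$ is available at a cost of at
most $1+\sigma^2/\varepsilon_f^2$ evaluations.
\end{assumption}

Sample means of observations with variance $\sigma^2$ qualify. Bias is allowed,
as it must be for the plug-in estimate of a maximum of expectations. By the
Chebyshev and Azuma inequalities, the median of $O(\log(2/\beta))$ estimates of
accuracy $\varepsilon_f/2$ is within $\varepsilon_f$ of $f(x)$ with probability at
least $1-\beta$. We call this a \emph{median estimate}.

\subsection{Kink dimension}

\begin{definition}\label{def:flat}
A $(k,r)$-\emph{disk} centered at $y$ is a set $y+(\mathcal U\cap r\Ball)$, where
$\mathcal U$ is a linear subspace of codimension at most $k$.
Problem~\eqref{eq:problem} is $(k,L,\bar r)$-\emph{flat} at $y\in\X$ if, for every
$r\in(0,\bar r]$, there is a $(k,r)$-disk in $\X$, centered within distance $r$
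of $y$, on which $f\le f(y)+Lr^2$. We call $k$ a \emph{kink dimension} at $y$.
\end{definition}

Every problem is flat with $k=n$, since a point is an $(n,r)$-disk. The next
result gives much smaller values of $k$ for standard models.

\begin{proposition}\label{prop:examples}
Let $y\in\X$. Suppose that on $\mathcal B(y,2\bar r)$ one has $f=h\circ c$, and that
feasibility there means $g_1,\dots,g_{k_2}\le0$. Here $h:\R^{k_1}\to\R$ is
$L_h$-Lipschitz, the Jacobian $\nabla c$ is $L_c$-Lipschitz, and each $\nabla g_i$ is
$L_g$-Lipschitz. Suppose that some unit vector $v$ satisfies
$\ip{\nabla g_i(y)}{v}\le-\theta<0$ for all $i$, and that $2L_g\bar r\le\theta$. Then
the problem is $(k,L,\bar r)$-flat at $y$ with $k=\min\{n,k_1+k_2\}$ and
$L=2L_h(L_c+\|\nabla c(y)\|L_g/\theta)$.
\end{proposition}

\begin{proof}
Let $\mathcal U$ be the common kernel of the derivatives of $c,g_1,\dots,g_{k_2}$ at
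$y$. Center the disk at $y+(2L_gr^2/\theta)v$, which is within $r$ of $y$. Each
point $x$ of the disk has $\|x-y\|\le2r$. Taylor's formula gives
$g_i(x)\le g_i(y)-2L_gr^2+2L_gr^2\le0$ and
$\|c(x)-c(y)\|\le2r^2(\|\nabla c(y)\|L_g/\theta+L_c)$.
\end{proof}

Consider a maximum of finitely many smooth functions, under finitely many smooth
constraints satisfying the Mangasarian--Fromovitz condition. By the proposition,
only the pieces and constraints active at $y$ count toward $k$. The others affect
only $\bar r$. The algorithm never sees $h$, $c$ or the $g_i$.

\begin{remark}
A small $k$ does not by itself make isotropic polling efficient. Let
$f(x)=\|\Pi x\|+\|x\|^2/2$ with $\Pi$ of rank $k<n$, and let $\Pi x=0$ and
$\|x\|=\epsilon$. A unit vector $u$ can give descent from $x$, at any stepsize,
only if $\|\Pi u\|<\epsilon$. For uniformly distributed $u$ this has probability at
most $(en\epsilon^2/k)^{k/2}$~\cite[Lemma~2.2]{DG03}. A descent method with such
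directions thus needs order $\epsilon^{-k}$ trials for its first step.
\end{remark}

\subsection{Gaussian polling of a convex set}

Let $K\subseteq\R^n$ be closed and convex with nonempty interior, and let
$d\sim\gamma$. Define
\[
a:=\gamma(K),\qquad m:=\E[d\mid d\in K],\qquad H:=I-\operatorname{Cov}(d\mid d\in K).
\]
Then $m\in K$, and $a\|m\|^2\le1$ by the Cauchy--Schwarz inequality. Conditioning a
Gaussian vector on a convex set does not increase its covariance~\cite{BL76}, so
$0\preceq H\preceq I$. Let $\nu$ be the outer unit normal of $K$. Let $\omega$ be
the surface measure on $\partial K$, weighted by the Gaussian density and divided
by $a$. For a smooth vector field $V$ that is affine or bounded with bounded
derivative, the divergence theorem gives
\begin{equation}\label{eq:div}
\int\ip{V}{\nu}\,d\omega=\E[\operatorname{div}V(d)-\ip{V(d)}{d}\mid d\in K].
\end{equation}
In particular,
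\begin{equation}\label{eq:boundary}
m=-\int\nu\,d\omega,\qquad H=\int\nu\,(x-m)^\top d\omega(x).
\end{equation}
For $z\in K$ we have $\ip{\nu}{x-z}\ge0$ on $\partial K$, and hence
\begin{equation}\label{eq:B}
B:=\int\ip{\nu}{x-z}\,d\omega(x)=\tr H+\ip{m}{z}-\|m\|^2\ \ge\ 0 .
\end{equation}

In the application, $K$ is a sublevel set and $z$ is the center of the disk. The
algorithm moves along $m$ and contracts its covariance by a multiple of $H$. The
first lemma says that this brings $z$ closer, up to a loss that involves only the
directions transverse to the disk.

\begin{lemma}\label{lem:drift}
Let $\Lambda$ exceed a sufficiently large absolute constant, let
$\max\{\sqrt n,\Lambda\}\le D\le e^{\Lambda/100}$, and set $\Gamma=4\Lambda\sqrt n$ and
$\lambda=1/(\Lambda D)$. Let $\Pi$ be an orthogonal projector. If $\|z\|\le D$ and
$z+(\ker\Pi\cap\Gamma\Ball)\subseteq K$, then
$B\ge\Gamma\int\|\Pi^\perp\nu\|\,d\omega$ and
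\begin{equation}\label{eq:driftlemma}
a^2\big(2\ip{m}{z}-\lambda z^\top Hz\big)\ \ge\ a^2\big(B-3\tr(\Pi H)\big)-1 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The second lemma takes the place of the well-alignment property used
in~\cite{DW24,RR23}. A set of moderate measure either contracts the transverse
directions or has a substantial boundary facing the directions of the disk. In
the latter case $B$ is large.

\begin{lemma}\label{lem:progress}
If $0.7\le a\le0.8$, then every orthogonal projector $\Pi$ satisfies
\[
\tr(\Pi H)+14\int\|\Pi^\perp\nu\|\,d\omega\ \ge\ \frac1{20}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:progress}.
\end{proof}

\section{Variable-metric direct search and its stochastic process}\label{sec:algorithm}

The basic algorithm is stated for a finite convex function $F$ on $\R^n$. Later
sections construct such functions from Problem~\eqref{eq:problem}. The following
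is assumed up to and including Theorem~\ref{thm:core}.

\begin{assumption}\label{ass:disk}
The function $F:\R^n\to\R$ is convex and can be estimated as in
Assumption~\ref{ass:est}. There are $0<s\le r\le R$, a level $\ell$, and a
$(k,r)$-disk $\mathcal D=x^\star+(\mathcal U\cap r\Ball)$ such that
$\|x^\star-x_0\|\le R$ and $F\le\ell$ on $\mathcal D+s\Ball$.
\end{assumption}

The algorithm knows $x_0,k,R,r,s$ and a tolerance $\eta>0$. It does not know
$\ell$, $x^\star$ or $\mathcal U$.

\subsection{VarDARS algorithm}

Let $\chi:=R/r$, $D_0:=k+\sqrt n\,\chi$ and $\Lambda:=C\log(enR/s)$, where $C$ is a
sufficiently large absolute constant. Define
\begin{equation}\label{eq:params}
\begin{gathered}
D=\Lambda^4D_0,\quad \Gamma=4\Lambda\sqrt n,\quad \kappa=\frac{\Lambda D_0}{k+\chi},\quad
\alpha=\frac{\kappa}{\Lambda^2n},\quad \lambda=\frac1{\Lambda D},\quad b=\kappa\lambda,\\
\delta=\frac r{2\Gamma},\quad \vartheta=\frac\eta\kappa,\quad J=\lceil2\log_2D\rceil,\quad
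T=\Big\lceil\frac{D^2}{\alpha\kappa}\Big\rceil=\big\lceil\Lambda^8n(k+\chi)^2\big\rceil .
\end{gathered}
\end{equation}
Since $k+\chi\le D_0\le\sqrt n(k+\chi)$ and $\log D\le4\log\Lambda+\Lambda/C$, these
parameters satisfy
\begin{equation}\label{eq:relations}
\Lambda\le\kappa\le\Gamma/4,\qquad \alpha\kappa\le1,\qquad \kappa k\le\Lambda D_0,\qquad
b\ge1/D,\qquad D\le e^{\Lambda/100}.
\end{equation}

Each iteration polls three points. The first serves as a reference for the other
two, through the \emph{score}
\begin{equation}\label{eq:score}
\psi(F_0,F_1,F_2):=\frac1\vartheta\int_0^\vartheta\one\{\max(F_1,F_2)\le F_0+u\}\,du\ \in[0,1].
\end{equation}
The score is $1$ if both points are at least as good as the reference, and $0$ if
one of them is worse by $\vartheta$ or more. It is $1/\vartheta$-Lipschitz in each
argument.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: VarDARS}

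\textbf{[0] Initialization.} Set $A_0=\delta I$ and $t=0$.

\textbf{[1] Poll.} Draw independent $d_t^0,d_t^1,d_t^2\sim\gamma$. Set
$y_t^i=x_t+A_td_t^i$ for $i=0,1,2$, and $w_t=(d_t^1-d_t^2)/\sqrt2$.

\textbf{[2] Score.} For $j=0,1,\dots$, estimate $F(y_t^0),F(y_t^1),F(y_t^2)$ with
accuracy $\vartheta2^{-j/2}/(9J)$, and let $Y^{(j)}$ be the score of these
estimates. Then toss a fair coin. If it shows tails or $j=J$, set $j_t=j$ and
leave the loop. Put
\[
\tilde Y_t=Y^{(0)}+\sum_{j=1}^{j_t}2^j\big(Y^{(j)}-Y^{(j-1)}\big),\qquad
\hat Y_t=\tilde Y_t\,\one\{|\tilde Y_t|\le1/b,\ \|w_t\|^2\le\Lambda n\}.
\]

\textbf{[3] Update.} With $p_t=\alpha\hat Y_t(d_t^1+d_t^2)/2$ and
$N_t=\alpha\lambda\hat Y_t(w_tw_t^\top-I)$, set
\[
x_{t+1}=x_t+A_tp_t,\qquad A_{t+1}=A_t(I+N_t)^{1/2}.
\]

\textbf{[4] Termination.} Stop if $t+1=T$ or $\tr(A_{t+1}A_{t+1}^\top)>4n\delta^2$.
Otherwise increase $t$ and go to \textbf{[1]}.
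\end{minipage}}
\end{center}

The poll directions and the step lie in the image under $A_t$ of a
Haar-distributed subspace of dimension at most three. The truncation in
Step~[2] gives
\begin{equation}\label{eq:Nbound}
\|N_t\|\le\alpha\lambda\Lambda n/b=1/\Lambda ,
\end{equation}
so $A_t$ is well defined and invertible. Its update is a rescaling plus a rank-one
correction and takes $O(n^2)$ operations.

\subsection{Stochastic process generated by VarDARS}

Let $\F_t$ be the history before iteration $t$, and let $\F_t^0$ be generated by
$\F_t$ and $d_t^0$. Write $\Sigma_t=A_tA_t^\top$, and let
$Y_t=\psi(F(y_t^0),F(y_t^1),F(y_t^2))$ be the exact score. Step~[2] makes the bias
very small while requesting accurate estimates only rarely.

\begin{lemma}[Inspired by~\cite{RG15}]\label{lem:score}
Conditionally on $\F_t$ and $d_t^0,d_t^1,d_t^2$,
\[
\E[\hat Y_t^2]\le4,\qquad |\E[\hat Y_t]-Y_t|\le5b+\one\{\|w_t\|^2>\Lambda n\},
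\]
and the expected cost of the iteration is $O(1+J^3\sigma^2/\vartheta^2)$.
\end{lemma}

\begin{proof}
Level $j\le J$ is reached with probability $2^{-j}$. Given that it is reached,
$Y^{(j)}-Y_t$ has $L^2$ norm at most $2^{-j/2}/(3J)$. Each coin is independent of
what precedes it. So, given that level $j\ge1$ is reached, $Y^{(j)}-Y^{(j-1)}$ has
$L^2$ norm at most $(1+\sqrt2)2^{-j/2}/(3J)\le2^{-j/2}/J$. Therefore
$2^j(Y^{(j)}-Y^{(j-1)})\one\{j_t\ge j\}$ has $L^2$ norm at most $1/J$, and
$\E[\tilde Y_t^2]\le4$.

The mean of the same term is
$\E[Y^{(j)}\mid j_t\ge j]-\E[Y^{(j-1)}\mid j_t\ge j-1]$. The sum telescopes, giving
$|\E[\tilde Y_t]-Y_t|\le2^{-J/2}\le b$. Discarding values larger than $1/b$ in
modulus changes the mean by at most $b\,\E[\tilde Y_t^2]\le4b$. If
$\|w_t\|^2>\Lambda n$, then $\hat Y_t=0$ and the error is at most $1$. Finally, the
expected cost is at most
$\sum_{j=0}^J3\cdot2^{-j}(1+81J^22^j\sigma^2/\vartheta^2)$.
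\end{proof}

Given $\F_t^0$, let $\phi(d):=F(x_t+A_td)$ and consider the convex sets
\[
K_u:=\{d:\phi(d)\le\phi(d_t^0)+u\},\qquad 0<u\le\vartheta .
\]
An overline denotes the average over $u$ of a quantity attached to $K_u$. For
example, $\overline{a^2m}=\vartheta^{-1}\int_0^\vartheta a_u^2m_u\,du$. The next result
expresses the mean update through these sets.

\begin{lemma}\label{lem:moments}
Conditionally on $\F_t^0$,
\begin{gather*}
\big\|\E[p_t]-\alpha\,\overline{a^2m}\big\|\le6\alpha b,\qquad
\big\|\E[N_t]+\alpha\lambda\,\overline{a^2H}\big\|\le9\alpha\lambda b,\\
\E\|p_t\|^2\le2\alpha^2n,\qquad \E[N_t^2]\preceq8\alpha^2\lambda^2n\,I .
\end{gather*}
\end{lemma}

\begin{proof}
By~\eqref{eq:score}, $Y_t$ is the average over $u$ of $\one\{d_t^1,d_t^2\in K_u\}$.
This event has probability $a_u^2$. Given the event, $(d_t^1+d_t^2)/2$ has mean
$m_u$ and $w_tw_t^\top$ has mean $I-H_u$. With $Y_t$ in place of $\hat Y_t$, the
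first two differences would therefore vanish.

A Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\gamma\{\|d\|^2>\Lambda n\}\le2^{n/2}e^{-\Lambda n/4}\le e^{-\Lambda/5}.
\end{equation}
As $e^{-\Lambda/10}\le b$, the bias in Lemma~\ref{lem:score} has $L^2$ norm at most
$6b$ as a function of $(d_t^1,d_t^2)$. For a unit vector $v$, the variables
$\ip{v}{d_t^1+d_t^2}/2$ and $\ip{v}{w_t}^2-1$ have $L^2$ norms $1/\sqrt2$ and
$\sqrt2$. The Cauchy--Schwarz inequality now gives the first two bounds. The last
two follow from the second-moment bound of Lemma~\ref{lem:score} and
$\E[(w_tw_t^\top-I)^2]=(n+1)I$.
\end{proof}

\section{Stability of the metric and decrease of a potential}\label{sec:potential}

The values of $F$ need not decrease along the iterates. Progress is measured
instead by the distance to $x^\star$ in the current metric, together with the
spread of the poll points transverse to $\mathcal U$. We first check that the
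spread does not grow in any direction.

\begin{lemma}\label{lem:stable}
With probability at least $0.9$, $\|A_t\|\le2\delta$ throughout the run.
\end{lemma}

\begin{proof}
We use the matrix Freedman inequality~\cite[Theorem~1.2]{Tro11}. Consider a
symmetric $n\times n$ martingale starting at $0$, with increments of norm at most
$c$ and predictable quadratic variation of norm at most $v$. The probability that
its largest eigenvalue ever reaches $q$ is at most
$n\exp(-\frac{q^2/2}{v+cq/3})$.

Stop $\Sigma_t/\delta^2$ at the first time that $\|A_t\|>2\delta$. It starts at $I$ and
has increments $A_tN_tA_t^\top/\delta^2$. Since $H_u\succeq0$,
Lemma~\ref{lem:moments} gives $\E[N_t\mid\F_t]\preceq9\alpha\lambda bI$. Using
$T\le2D^2/(\alpha\kappa)$, the sum of the conditional means of the increments is at
most $36\alpha\lambda bT\,I\preceq72\Lambda^{-2}I\preceq I$. The centered increments have
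norm at most $8/\Lambda$ by~\eqref{eq:Nbound}. Their predictable quadratic variation
has norm at most $128\alpha^2\lambda^2nT\le256\Lambda^{-4}$. For $\|\Sigma_t\|$ to exceed
$4\delta^2$, the martingale part must reach $q=2$. This has probability at most
$ne^{-\Lambda/3}\le0.1$.
\end{proof}

Let $P$ be the orthogonal projector onto $\mathcal U^\perp$, let
$z_t:=A_t^{-1}(x^\star-x_t)$, and define
\[
\Psi_t:=1+\|z_t\|^2+\frac\kappa\lambda\log\det\Big(I+\frac{\Gamma^2}{s^2}P\Sigma_tP\Big).
\]
At $t=0$ we have $\|z_0\|\le8\Lambda D_0$, and the log-determinant is at most
$k\log(1+r^2/s^2)\le k\Lambda$. By~\eqref{eq:relations},
\begin{equation}\label{eq:Psi0}
\Psi_0\le1+64\Lambda^2D_0^2+\Lambda^3D_0D\le2D^2/\Lambda .
\end{equation}
Let $\tau_\star$ be the first $t$ with $F(y_t^0)\le\ell+\eta$, and set
$\Phi_t:=\Psi_t\one\{\tau_\star\ge t\}$, which is $\F_t$-measurable.

\begin{theorem}\label{thm:drift}
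On the event $\{\tau_\star\ge t,\ \Psi_t\le D^2,\ \|A_t\|\le2\delta\}$,
\[
\E[\Phi_{t+1}-\Phi_t\mid\F_t]\le-\alpha\kappa/4000 .
\]
\end{theorem}

\begin{proof}
We drop the index $t$ where possible. Part~1 bounds the change of $\Psi$ given the
reference point, and Part~2 averages over that point.

\smallskip\noindent
\textbf{Part 1} \emph{(Condition on $\F_t^0$, with $F(y^0)>\ell+\eta$).}
Let $S=(\Gamma/s)^2A^\top PA$ and $W=S(I+S)^{-1}$. Let $\Pi$ be the spectral projector
of $S$ for the eigenvalues that are at least $1$. Then $W\succeq\Pi/2$ and
$\tr W\le k$. If $v\in\ker\Pi$ and $\|v\|\le\Gamma$, then $\|PAv\|\le s$ and
$\|Av\|\le2\delta\Gamma=r$. Hence $x_t+A(z+v)=x^\star+Av\in\mathcal D+s\Ball$, so
$\phi(z+v)\le\ell$. Thus Lemma~\ref{lem:drift} applies to every $K_u$, with the same
$z$ and $\Pi$.

We have $\Sigma_{t+1}=A(I+N)A^\top$. By concavity of $\log\det$, the log-determinant
in $\Psi$ increases by at most $\tr(WN)$. Since $\|N\|\le1/2$, we also have
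$(I+N)^{-1}\preceq I-N+2N^2$. Expanding,
\[
\|z_{t+1}\|^2=(z-p)^\top(I+N)^{-1}(z-p)
\le\|z\|^2-2\ip{p}{z}-z^\top Nz+5\big(\|p\|^2+\|Nz\|^2\big).
\]
Take expectations using Lemma~\ref{lem:moments}. Since $\lambda\|z\|\le1$, the last
term contributes at most $50\alpha^2n=50\alpha\kappa/\Lambda^2$. The biases contribute
at most
\[
12\alpha bD+9\alpha\lambda bD^2+9\alpha\kappa kb\le30\alpha bD=30\alpha\kappa/\Lambda .
\]
The remaining terms equal
\[
-\alpha\,\overline{a^2\big(2\ip{m}{z}-\lambda z^\top Hz+\kappa\tr(WH)\big)} .
\]
Because $H\succeq0$, we have $\tr(WH)\ge\frac12\tr(\Pi H)\ge0$. Applying
\eqref{eq:driftlemma} and $\kappa\ge\Lambda\ge12$ gives
\begin{equation}\label{eq:conddrift}
\E[\Psi_{t+1}-\Psi_t\mid\F_t^0]\le-\alpha Q+\frac{100\,\alpha\kappa}{\Lambda},\qquad
Q:=\overline{a^2\big(B+\tfrac\kappa4\tr(\Pi H)\big)}\ \ge0 .
\end{equation}

\smallskip\noindent
\textbf{Part 2} \emph{(Average over $d^0$).}
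Let $q_1$ and $q_2$ be the smallest numbers with $\gamma\{\phi\le q_1\}\ge0.7$ and
$\gamma\{\phi\le q_2\}\ge0.75$. The event $\mathcal E=\{q_1\le\phi(d^0)\le q_2\}$ has
probability at least $0.05$ given $\F_t$. We claim that $Q\ge\kappa/170$ on
$\mathcal E\cap\{F(y^0)>\ell+\eta\}$.

On this event $q_2>\phi(z)$. So $\{\phi=q_2\}$ is the boundary of a convex set and has
measure zero. Consequently $\gamma\{\phi\le\phi(d^0)\}\in[0.7,0.75]$, and $a_u\ge0.7$
for all $u$.

\emph{Case 1: $a_\vartheta\le0.8$.} Lemma~\ref{lem:progress} applies to every $K_u$.
Since $B\ge4\kappa\int\|\Pi^\perp\nu\|\,d\omega$ by Lemma~\ref{lem:drift}
and~\eqref{eq:relations}, we get $B+\frac\kappa4\tr(\Pi H)\ge\kappa/80$. Hence
$Q\ge0.49\,\kappa/80\ge\kappa/170$.

\emph{Case 2: $a_\vartheta>0.8$.} The shell
$\mathcal S=\{\phi(d^0)<\phi\le\phi(d^0)+\vartheta\}$ has measure at least $0.05$. At
almost every $x\in\mathcal S$, convexity gives
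$\ip{\nabla\phi(x)}{x-z}\ge\phi(x)-\phi(z)\ge\eta$. By the coarea formula,
\[
Q\ge\frac{0.7}{\vartheta}\int_0^\vartheta a_uB_u\,du
=\frac{0.7}{\vartheta}\int_{\mathcal S}\ip{\nabla\phi(x)}{x-z}\,d\gamma(x)
\ge\frac{0.035\,\eta}{\vartheta}=0.035\,\kappa .
\]
This proves the claim.

If instead $F(y^0)\le\ell+\eta$, then $\Phi_{t+1}-\Phi_t=-\Psi_t\le-1\le-\alpha\kappa$.
Together with~\eqref{eq:conddrift}, this shows that in all cases
\[
\E[\Phi_{t+1}-\Phi_t\mid\F_t^0]\le-\frac{\alpha\kappa}{170}\one_{\mathcal E}+\frac{100\,\alpha\kappa}{\Lambda}.
\]
Averaging over $d^0$ gives $-\alpha\kappa(1/3400-100/\Lambda)\le-\alpha\kappa/4000$.
\end{proof}

\section{Expected complexity analysis in the convex case}\label{sec:convex}

This section turns Theorem~\ref{thm:drift} into a complexity bound, extends the
bound to hidden constraints, and shows that the resulting rate is optimal.

\subsection{Reaching a sublevel set that contains a disk}

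\begin{theorem}\label{thm:core}
Under Assumption~\ref{ass:disk}, with probability at least $1/2$ some point $y_t^0$
generated by Algorithm~1 satisfies $F(y_t^0)\le\ell+\eta$. The run has at most
$T=\tO(n(k^2+\chi^2))$ iterations and expected cost $\tO(\mathcal C(k,\chi,\eta))$.
\end{theorem}

\begin{proof}
Let $\tau_b$ be the first $t$ with $\Psi_t>D^2$ or $\|A_t\|>2\delta$. The trace test in
Step~[4] cannot end the run before $\tau_b$. Let $\tau=\min\{\tau_\star+1,\tau_b,T\}$,
which is a stopping time. Theorem~\ref{thm:drift}, optional stopping
and~\eqref{eq:Psi0} give
\[
\E[\Phi_\tau]+\frac{\alpha\kappa}{4000}\,\E[\tau]\le\frac{2D^2}\Lambda .
\]
Suppose that no suitable point is generated. Then $\tau=T$, or $\Phi_\tau>D^2$, or
$\|A_\tau\|>2\delta$. By Markov's inequality and Lemma~\ref{lem:stable}, these events
have probabilities at most $8000/\Lambda$, $2/\Lambda$ and $0.1$. The cost bound
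follows from Lemma~\ref{lem:score} and
$T/\vartheta^2\le2\Lambda^{10}nD_0^2/\eta^2$.
\end{proof}

The theorem does not depend on how steep $F$ is. Constraints can therefore be
imposed through a very steep barrier at only logarithmic cost.

\begin{theorem}\label{thm:hidden}
Let Assumption~\ref{ass:est} hold. Let $\X$ be closed and convex with
$r_0\Ball\subseteq\X\subseteq R_0\Ball$, let $f$ be convex with $|f|\le M$ on $\X$, and
let $x_0\in\X$. Suppose that $f\le\ell$ on a $(k,r)$-disk $\mathcal D\subseteq\X$
centered within distance $R\ge r$ of $x_0$. For any $\eta>0$ and $\beta\in(0,1)$,
repeated runs of Algorithm~1 yield a feasible $x$ that satisfies $f(x)\le\ell+\eta$
with probability at least $1-\beta$. The expected cost is
$\tO(\mathcal C(k,R/r,\eta))$.
\end{theorem}

\begin{proof}
We may assume $\eta<M$ and $\ell\le M$. Let $\pi(x)=\inf\{u>0:x\in u\X\}$ be the gauge
of $\X$, let $\zeta=\min\{\eta/(4M),R/R_0\}$, and define
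\[
g(x)=2M+\frac{6M}{\zeta}(\pi(x)-1),\qquad
F=\max\{f,g\}\ \text{on }\X,\qquad F=g\ \text{outside }\X .
\]
On $\{\pi>1-\zeta/6\}$ we have $g\ge M$, so $F=g$ there. On $\{\pi<1\}$, $F$ is a
maximum of convex functions. These two open sets cover $\R^n$, so $F$ is locally
convex and hence convex.

Consider a point $(1-\zeta)y+\zeta v$ with $y\in\mathcal D$ and $\|v\|\le r_0/2$. There
$\pi\le1-\zeta/2$, so $g\le-M$, and $f\le f(y)+2\zeta M\le\ell+\eta/2$. Moreover,
$(1-\zeta)\mathcal D$ has radius at least $r/2$ and is centered within $2R$ of $x_0$.
The geometric part of Assumption~\ref{ass:disk} thus holds at level $\ell+\eta/2$,
with $(R,r,s)$ replaced by $(2R,\ r/2,\ \min\{r,\zeta r_0\}/2)$.

To estimate $F(y)$ with accuracy $\varepsilon_f$, test $y$ for feasibility and, if it
is feasible, estimate $f(y)$ with accuracy $\varepsilon_f/2$. Compute $g(y)$ to
within $\varepsilon_f/2$ by bisection for $\pi(y)\in[0,\|y\|/r_0]$. This takes
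$O(\log(2+M\|y\|/(\zeta r_0\varepsilon_f)))$ feasibility tests. The trace test and
Lemma~\ref{lem:score} bound the mean length of each step by $4r$ and that of each
poll direction by $2r$. By Jensen's inequality, the expected number of tests per
estimate is $\tO(1)$.

Run Algorithm~1 with tolerance $\eta/4$ a total of $\lceil\log_2(2/\beta)\rceil$ times.
With probability at least $1-\beta/2$, some reference point has
$F\le\ell+3\eta/4$. Compute median estimates of $F$ at all reference points, so that
all are within $\eta/8$ with probability at least $1-\beta/2$. This costs
$\tO(T(1+\sigma^2/\eta^2))$, which is within the stated bound. On both events, the
point $x$ with the smallest estimate has $F(x)\le\ell+\eta<2M$. It is then feasible,
and $f(x)\le F(x)$. If the selected point is infeasible, return $x_0$ instead.
\end{proof}

The feasibility of the output and the cost bound use neither the disk nor the
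hypotheses on $f$. They remain valid when the procedure is called after an earlier
call has failed.

\subsection{Optimal complexity under quadratic growth}

In the next result, flatness is required at a single point.

\begin{theorem}\label{thm:growth}
Let Assumption~\ref{ass:est} hold, let $\X$ be closed and convex with
$r_0\Ball\subseteq\X\subseteq R_0\Ball$, and let $f$ be convex with $|f|\le M$ on $\X$.
Suppose that $f(x)\ge f(x^*)+\mu\|x-x^*\|^2$ on $\X$, and that the problem is
$(k,L,\bar r)$-flat at $x^*\in\X$ with $L\ge\mu>0$. For $0<\eta\le L\bar r^2$, a feasible
$x$ with $f(x)\le f(x^*)+\eta$ is found with probability at least $1-\beta$ at
expected cost
\[
\tO\Big(n\Big(k^2+\frac{L+M/\bar r^2}{\mu}\Big)
+\Big(\frac L\mu\,n^2+nk^2\Big)\frac{\sigma^2}{\eta^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $\Delta_j=2^{1-j}M$. Suppose that a feasible $x_j$ satisfies
$f(x_j)-f(x^*)\le\Delta_j$, which holds for $x_0=0$. Set
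\[
r_j=\min\big\{\bar r,\sqrt{\Delta_j/(4L)}\big\},\qquad R_j'=2\sqrt{\Delta_j/\mu}.
\]
Flatness gives a $(k,r_j)$-disk on which $f\le f(x^*)+\Delta_j/4$. By quadratic
growth its center is within $R_j'$ of $x_j$. Theorem~\ref{thm:hidden} with tolerance
$\Delta_j/4$ then gives $x_{j+1}$ with gap at most $\Delta_{j+1}$.

Stop once $\Delta_j\le\eta$, and divide $\beta$ equally among the $\tO(1)$ stages. In
each stage, $\chi_j^2=\max\{16L/\mu,\ 4\Delta_j/(\mu\bar r^2)\}$ and
$\eta<\Delta_j\le2M$. Since $\eta\le L\bar r^2$, we have
$\chi_j^2/\Delta_j^2\le16L/(\mu\eta^2)$. Substituting in~\eqref{eq:cost} completes the
proof.
\end{proof}

The matching lower bound is due to Shamir. A short proof of the version needed
here is included for completeness.

\begin{proposition}[After~\cite{Sha13}]\label{prop:lower}
Let $\X=2\Ball$, $\sigma>0$ and $0<\eta\le1/50$, and let evaluations carry independent
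$\mathcal N(0,\sigma^2)$ noise. Consider any method that uses at most
$n^2\sigma^2/(100\eta)^2$ evaluations. There is a smooth $f$, satisfying the
hypotheses of Theorem~\ref{thm:growth} with
$(k,L,\bar r,\mu,M)=(1,\frac32,1,\frac12,5)$, on which the gap of the method exceeds
$\eta$ with probability at least $1/7$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Markov's inequality, the same order of lower bound applies to the expected cost
of a method that succeeds with probability $0.9$. Hence, for these conditioning
constants, $\eta\le\min\{\sigma,1/50\}$ and every $k\le\sqrt n$, the minimax cost is
$n^2\sigma^2/\eta^2$ up to logarithmic factors. Up to $\sqrt n$ active pieces and
hidden constraints therefore leave the order of the sample complexity unchanged.

\section{Expected complexity of reaching Clarke stationary points}\label{sec:nonconvex}

We now allow both $f$ and $\X$ to be nonconvex. The asymptotic theory
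of~\cite{AD06,DW24} works with hypertangent directions. A quantitative form of
this setting is assumed here, in which one such direction is known at each point.

\begin{assumption}\label{ass:set}
The set $\X$ is closed, and there are $\bar r>0$, $\theta\in(0,1]$ and $\rho_c\ge0$ with
the following property. For each $x\in\X$ a unit vector $e_x$ is known, such that a
point $y\in\mathcal B(x,\bar r)$ is feasible if and only if $\ip{e_x}{y}\ge c_x(y)$. The
unknown function $c_x:\R^n\to\R$ is constant along $e_x$, $1/\theta$-Lipschitz and
$\rho_c$-weakly convex.
\end{assumption}

This holds with $\rho_c=0$ for $\X=\R^n$. It also holds with $\rho_c=0$ for a convex
body with a known inner ball, taking $e_x$ to point toward the center of that ball.
By the implicit function theorem, it holds for smooth nonconvex constraints when
the nearly active ones decrease uniformly along $e_x$.

\begin{assumption}\label{ass:f}
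The function $f$ is $G$-Lipschitz on $\X$ and $\rho$-weakly convex on convex subsets of
$\X$, where $\rho>0$ is taken large enough that $\rho\ge4G\rho_c$. A point $x_0\in\X$ is
given with $f(x_0)-\inf_\X f\le\Delta$. At each $y\in\X$ with $f(y)\le f(x_0)$, we have
$|f(y)|\le M$ and the problem is $(k,L,\bar r)$-flat, with $L\ge\rho$.
\end{assumption}

The stationarity criterion is the usual one for weakly convex
problems~\cite{DD19}.

\begin{definition}
A point $x\in\X$ is $\epsilon$-\emph{stationary} if some $\hat x\in\X$ satisfies
\[
\|\hat x-x\|\le\frac{\epsilon}{8\rho}\qquad\text{and}\qquad
\liminf_{y\to\hat x,\ y\in\X\setminus\{\hat x\}}\frac{f(y)-f(\hat x)}{\|y-\hat x\|}\ge-\epsilon .
\]
\end{definition}

In particular, the Clarke--Jahn derivative satisfies $f^\circ(\hat x;u)\ge-\epsilon$ for
every unit vector $u$ hypertangent to $\X$ at $\hat x$. If $\X=\R^n$ and $\nabla f$ is
$\rho$-Lipschitz, the definition implies $\|\nabla f(x)\|\le2\epsilon$.

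Set $R=\epsilon/(8\rho)$, $r=\frac R4\sqrt{\rho/L}$ and $\xi=\rho R^2$. At an incumbent $x$,
define
\[
\X_x=\Big\{y\in\mathcal B(x,2R):\ y-\frac{\rho_c}2\|y-x\|^2e_x\in\X\Big\},\qquad
f_x(y)=f(y)+\frac\rho2\|y-x\|^2 .
\]
Membership in $\X_x$ takes one feasibility test. An \emph{outer iteration} applies
the procedure of Theorem~\ref{thm:hidden} to $f_x$ on $\X_x$. It starts from $x$, with
inner ball $\mathcal B(x+Re_x,\theta R/4)$, distance $2R$, disk radius $r$ and tolerance
$\xi/4$, and returns a point $x^+$. Median estimates of $f(x)$ and $f(x^+)$ are then
computed to within $\xi/8$. If they show a decrease of at least $\xi/2$, the iteration
is successful and $x^+$ becomes the incumbent. Otherwise the method stops and
returns $x$. At most $\lfloor4\Delta/\xi\rfloor+1$ outer iterations are performed.

\begin{theorem}\label{thm:clarke}
Let Assumptions~\ref{ass:est}, \ref{ass:set} and~\ref{ass:f} hold, and let
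$0<\epsilon\le\min\{G,\,2\rho\bar r,\,\sqrt{\rho\Delta}\}$. With probability at least
$1-\beta$, the method returns an $\epsilon$-stationary point. Its expected cost is
\[
\tO\Big(\frac{n(L+\rho k^2)\Delta}{\epsilon^2}
+\frac{(n^2L+nk^2\rho)\,\rho^2\sigma^2\Delta}{\epsilon^6}\Big).
\]
The first term also bounds the total number of three-point polls.
\end{theorem}

\begin{proof}
The hypotheses give $R\le\bar r/4$, $2\rho_cR^2\le R/2$ and $2G\rho_cR^2\le\xi/2$.

\smallskip\noindent
\textbf{Part 1} \emph{(The subproblem is convex).} The points tested in the
definition of $\X_x$ lie in $\mathcal B(x,\bar r)$. Hence
\[
\X_x=\Big\{y\in\mathcal B(x,2R):\ \ip{e_x}{y}\ge c_x(y)+\frac{\rho_c}2\|y-x\|^2\Big\}.
\]
This is a closed convex subset of $\X$ containing $x$, and $f_x$ is convex on it. For
$y\in\mathcal B(x+Re_x,\theta R/4)$,
\[
\ip{e_x}{y}-c_x(y)\ge R-\frac{\theta R}4-\frac R4\ge\frac R2\ge2\rho_cR^2 ,
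\]
so this ball lies in $\X_x$. The concentric ball of radius $3R$ contains $\X_x$. If
$f(x)\le f(x_0)$, then $|f_x|\le M+2GR+2\xi$ on $\X_x$.

\smallskip\noindent
\textbf{Part 2} \emph{(Nonstationarity provides a disk).} Suppose that
$f(x)\le f(x_0)$ and that $x$ is not $\epsilon$-stationary. Let $\hat x$ minimize
$f+4\rho\|\cdot-x\|^2$ over $\X\cap\mathcal B(x,R)$. If $\|\hat x-x\|<R$, then $\hat x$ is a
local minimizer of this function on $\X$. The lower limit in the definition would
then be at least $-8\rho R=-\epsilon$, a contradiction. Thus $\|\hat x-x\|=R$ and
$f(\hat x)\le f(x)-4\xi$.

Flatness at $\hat x$ gives a $(k,r)$-disk in $\X\cap\mathcal B(x,3R/2)$ on which
$f\le f(\hat x)+\xi/16$. Translate it by $2\rho_cR^2e_x$. The translated disk lies in
$\mathcal B(x,2R)$, and hence in $\X_x$ by the description in Part~1. On this disk,
\[
f_x\le f(x)-4\xi+\frac\xi{16}+\frac\xi2+2\xi\le f(x)-\xi .
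\]
Unless its procedure fails, Theorem~\ref{thm:hidden} gives
$f(x^+)\le f_x(x^+)\le f(x)-3\xi/4$.

\smallskip\noindent
\textbf{Part 3} \emph{(Counting).} Divide $\beta$ equally among the calls to
Theorem~\ref{thm:hidden} and the median estimates, and suppose that none of them
fails. By Part~2, an outer iteration at a nonstationary incumbent is successful.
Each success decreases $f$ by at least $\xi/4$, so there are at most $4\Delta/\xi$
successes. The method therefore stops at an $\epsilon$-stationary point.

In every case there are $O(\rho\Delta/\epsilon^2)$ outer iterations. Each has expected
cost $\tO(\mathcal C(k,8\sqrt{L/\rho},\xi/4))$ and makes $\tO(n(k^2+L/\rho))$ polls.
Substituting $\xi=\epsilon^2/(64\rho)$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The bounds above cover a narrower class than the asymptotic results
of~\cite{DW24}. They require weak convexity and, for nonconvex constraints, a known
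inward direction. They assume that bounds on $k$ and on the other problem
constants are available. The logarithmic factors in~\eqref{eq:params} were chosen
to simplify the proofs and are too large for direct practical use.

Optimality is proved only for the convex rate with $k\le\sqrt n$. For $k$ close to
$n$ the bound is cubic and does not improve on general-purpose methods. The lower
bound of~\cite{RH26} shows that some dependence on $k$ is necessary
in~\eqref{eq:cost}, but we do not claim that $nk^2$ is the right one. Determining
that dependence, and obtaining second-order guarantees at a similar cost, are left
for future work.

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Every supporting halfspace of $K$ contains $z+(\ker\Pi\cap\Gamma\Ball)$. Hence
\begin{equation}\label{eq:support}
\ip{\nu}{x-z}\ge\Gamma\|\Pi^\perp\nu\|\qquad\text{on }\partial K ,
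\end{equation}
and integration gives the first assertion.

Suppose first that $a\le D^{-2}$. By~\eqref{eq:B}, $0\preceq H\preceq I$ and
$a\|m\|^2\le1$,
\[
a^2\big(B-2\ip{m}{z}+\lambda z^\top Hz\big)\le a^2n+a^{3/2}D+a^2D\le3D^{-2}\le1 ,
\]
which implies~\eqref{eq:driftlemma}. Assume from now on that $a>D^{-2}$. Jensen's
inequality gives
$e^{\|m\|^2}\le\E[e^{\ip{m}{d}}\mid d\in K]\le e^{\|m\|^2/2}/a$. Therefore
$\|m\|\le2\sqrt{\log D}\le\sqrt\Lambda$.

\smallskip\noindent
\textbf{Part 1} \emph{(The trace along the disk).} By~\eqref{eq:boundary},
$\tr(\Pi^\perp H)=\int\ip{\Pi^\perp\nu}{x-m}\,d\omega$. Where $\|x\|\le\Gamma/8$, we have
$\|x-m\|\le\Gamma/4$, so the integrand is at most $\ip{\nu}{x-z}/4$
by~\eqref{eq:support}. Elsewhere it is at most $2\|x\|$.

Let $\varphi(u)=(2\pi)^{-n/2}e^{-u^2/2}$, and note that
$u\varphi(u)\le\int_u^\infty v^2\varphi(v)\,dv$. The area of $\partial K\cap v\Ball$ is at most
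that of the sphere of radius $v$, because surface area is monotone on convex sets.
Fubini's theorem, the Cauchy--Schwarz inequality and~\eqref{eq:chernoff} give
\[
\int_{\|x\|>\Gamma/8}2\|x\|\,d\omega\le\frac2a\,\E\big[\|d\|^2\one\{\|d\|>\Gamma/8\}\big]
\le2D^2\sqrt3\,n\,e^{-\Lambda/10}\le\frac1{10}.
\]
Thus
\begin{equation}\label{eq:trace}
\tr H\le\tr(\Pi H)+\frac B4+\frac1{10}.
\end{equation}

\smallskip\noindent
\textbf{Part 2} \emph{(The quadratic term).} Write $v=z-m=\|v\|\hat v$ with $\hat v$ a
unit vector, so that $\|v\|\le2D$. Both $m$ and $z$ lie in $K$. Hence
$\ip{\nu}{v}=\ip{\nu}{x-m}-\ip{\nu}{x-z}$ is a difference of nonnegative terms, and
$\int|\ip{\nu}{v}|\,d\omega\le\tr H+B$. By~\eqref{eq:boundary},
\[
v^\top Hv=\|v\|\int\ip{\nu}{v}\,\ip{x-m}{\hat v}\,d\omega .
\]
The part of $\partial K$ with $|\ip{x}{\hat v}|\le\sqrt\Lambda$ contributes at most
$4D\sqrt\Lambda\,(\tr H+B)$.

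On the remaining part, $|\ip{x-m}{\hat v}|\le2|\ip{x}{\hat v}|$. The projection of
$\partial K$ onto $\hat v^\perp$ has Jacobian $|\ip{\nu}{\hat v}|$, and almost every line
parallel to $\hat v$ meets $\partial K$ at most twice. Since the Gaussian density
factorizes, this part contributes at most
\[
\frac{2\|v\|^2}{a}\cdot2\sup_{u\ge\sqrt\Lambda}ue^{-u^2/2}\le16D^4\sqrt\Lambda\,e^{-\Lambda/2}\le1 .
\]
Using $0\preceq H\preceq I$, we obtain
\begin{equation}\label{eq:quadratic}
\lambda z^\top Hz\le2\lambda v^\top Hv+2\lambda\|m\|^2
\le\frac8{\sqrt\Lambda}(\tr H+B)+2\lambda(1+\Lambda)\le\frac{\tr H+B}4+\frac12 .
\end{equation}

\smallskip\noindent
\textbf{Part 3} \emph{(Conclusion).} By~\eqref{eq:B}, $\ip{m}{z}\ge B-\tr H$.
Combining this with~\eqref{eq:quadratic} and then~\eqref{eq:trace} gives
\[
2\ip{m}{z}-\lambda z^\top Hz\ \ge\ \frac74B-\frac94\tr H-\frac12\ \ge\ B-3\tr(\Pi H)-1 .
\]
Multiplying by $a^2\le1$ proves~\eqref{eq:driftlemma}.
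\end{proof}

\section{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

\begin{proof}
Two classical inequalities are used. The Gaussian isoperimetric
inequality~\cite{Bor75} states that a convex set has Gaussian surface area at least
that of a halfspace of the same measure. The Gaussian $L^1$ Poincar\'e
inequality~\cite{Pis86} states that $\E|g-\E g|\le\sqrt{\pi/2}\;\E\|\nabla g\|$. By
smoothing, it extends to functions of bounded variation, with $\E\|\nabla g\|$
replaced by the Gaussian total variation.

Let $j$ be the rank of $\Pi$, and write $x=(v,u)$ with $v=\Pi x$ and $u=\Pi^\perp x$. Let
$K(u)$ be the section of $K$ at $u$, let $a(u)$ be its $j$-dimensional Gaussian
measure, and set $h(u)=\int_{K(u)}(j-\|v\|^2)\,d\gamma(v)$. With $u$ standard Gaussian,
$\E[a(u)]=a$ and
\[
a\tr(\Pi H)=\E[h(u)]+a\|\Pi m\|^2\ge\E[h(u)] .
\]

We bound $h$ from below in two ways. If $a(u)=0$, then $h(u)=0$. Otherwise, let $m'$
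and $H'$ be the quantities of Section~\ref{sec:polling} for $K(u)$. Then
$h(u)=a(u)(\tr H'-\|m'\|^2)\ge-1$. So $h\ge-1$ everywhere.

Now suppose that $a(u)\in[0.6,0.9]$. The halfspace $\{v_1\le1/4\}$ has measure less than
$0.6$, so the outer normal $\nu'$ of $K(u)$ satisfies $\ip{\nu'}{v}\ge1/4$ on
$\partial K(u)$. A halfspace of measure in $[0.6,0.9]$ has Gaussian surface area at
least $1/6$, and hence so does $K(u)$. By the divergence theorem, $h(u)$ is the
integral of $\ip{\nu'}{v}$ against Gaussian surface measure on $\partial K(u)$. Thus
$h(u)\ge1/24$. Since $a\in[0.7,0.8]$, the two bounds give
\begin{equation}\label{eq:sections}
a\tr(\Pi H)\ge\frac1{24}-\frac{25}{24}\,\Prob\big(|a(u)-a|>0.1\big).
\end{equation}

Finally, apply~\eqref{eq:div} to smooth fields $V$ that take values in $\ker\Pi$,
depend only on $u$, are compactly supported in $u$, and satisfy $\|V\|\le1$. This
gives
\[
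\E\big[a(u)\big(\operatorname{div}V(u)-\ip{V(u)}{u}\big)\big]\le a\int\|\Pi^\perp\nu\|\,d\omega .
\]
The supremum of the left side is the Gaussian total variation of $a(\cdot)$. By the
Markov and Poincar\'e inequalities, the probability in~\eqref{eq:sections} is at most
$10\sqrt{\pi/2}\;a\int\|\Pi^\perp\nu\|\,d\omega$. Since
$\frac{25}{24}\cdot10\sqrt{\pi/2}<14$ and $24a<20$, dividing~\eqref{eq:sections} by $a$
proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $h=\sqrt{50\eta/n}$, so that $nh^2\le1$. For $v\in\{-1,1\}^n$, set
\[
f_v(x)=\sum_{i=1}^n\big(x_i^2+v_ih^2\sin(x_i/h)\big).
\]
The Hessian lies between $I$ and $3I$, the minimizer has norm at most $1/2$, and
$|f_v|\le5$ on $2\Ball$. The stated constants follow. The $i$th summand is at most
$-h^2/5$ at $x_i=-v_ih/2$. By convexity it is nonnegative whenever $v_ix_i\ge0$.

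Changing one sign of $v$ changes $f_v$ by at most $2h^2$ everywhere. The budget equals
$\sigma^2/(4h^4)$, so the Kullback--Leibler divergence between the two laws of the run
is at most $1/2$. By Pinsker's inequality their total variation distance is at most
$1/2$. For uniformly random $v$, the output $x$ therefore satisfies
$\Prob(v_ix_i\ge0)\ge1/4$ for every $i$. With probability at least $1/7$, at least
$n/8$ coordinates have $v_ix_i\ge0$. The gap is then at least $nh^2/40>\eta$. The same
probability bound holds for some fixed $v$.
\end{proof}

\end{document}
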